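\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cC}{\mathcal C}
\DeclareMathOperator{\dist}{dist}

\title{Limits of Exact Sparse Representation Recovery\\ for Arbitrary Convex Regularizers:\\ a Smoothness Threshold for Spikes
\footnotetext{2020 Mathematics Subject Classification: 49K40, 49N45, 62G05, 65J20}
\footnotetext{Keywords: convex regularization, lower bounds, sparsity, support recovery, white noise}}
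\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
We ask how far exact sparse representation recovery can be improved by changing the regularizer. We consider Tikhonov problems with quadratic fidelity in which the unknown, or a linear transform of it, is a sum of Dirac masses in dimension $d$. Our lower bounds hold for every convex regularizer chosen independently of the data.

First, if the forward operator smooths by at most $2+d/2$ derivatives, then at most countably many spike positions can be recovered exactly and stably. For periodic convolution kernels whose Fourier coefficients decay like a power, this is sharp: some convex regularizer recovers uncountably many positions if and only if the kernel belongs to $H^2$.

Second, we treat white noise of any positive level. Suppose that the smoothing order is strictly below $2+d/2$, and that the measurements are a $C^{1,\gamma}$ function of the spike parameters, which are drawn from a smooth, compactly supported prior. Then the probability that some spike is represented by at most $d$ Dirac masses is bounded by a constant times a positive power of the mean squared prediction error.

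Third, for one spike on the torus and an $H^2$ kernel whose lowest Fourier coefficients are non-zero, we compute the smallest bias compatible with exact recovery in the small-noise limit. It is attained by the total variation of non-negative measures.
\end{abstract}

\section{Introduction}

Let $K$ be a linear operator from a Banach space $X$ to a Hilbert space $Y$, and let $G$ be convex. This paper is about the solutions of
\begin{equation}
\inf_{u\in X}\ \frac12\|Ku-y\|_Y^2+\lambda G(u) \tag{$\cP_\lambda(y)$}
\end{equation}
when $y=Ku_0+w$ is a noisy measurement of a sparse element $u_0$. Representer theorems identify the extreme points of the unit ball of $G$ as the building blocks of solutions \cite{Boyer,BC}. Carioni and Del Grande \cite{CDG} proposed a general theory of \emph{exact sparse representation recovery}. The aim is to show that the solution consists of exactly as many extreme points as $u_0$, each close to the original one, for all parameters in
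\[
N_{\alpha,\lambda_0}=\{(\lambda,w):0<\lambda\le\lambda_0,\ \|w\|_Y\le\alpha\lambda\}.
\]
The model for this theory is the theorem of Duval and Peyr\'e \cite{DP} on spike deconvolution with the total variation norm. Further positive results appear in \cite{PKP,DDP,CDG2}.

The theory of \cite{CDG} puts no differentiable structure on the set of extreme points. It does, however, ask for smoothness of the measurements. Its Metric Non-Degenerate Source Condition uses curves of extreme points whose image under $K$ has a bounded second derivative in $Y$, and this bound also controls the constant $\alpha$. For a Dirac mass moving at constant speed and a convolution with kernel $k$, such a bound amounts to $k\in H^2$. This excludes exponential kernels, Green's functions of second-order elliptic operators, and the analogous problem of denoising linear splines. Since the theory allows a free choice of $G$, one may hope that a better regularizer removes this restriction, or at least tolerates more noise for the same bias. We show that, for spikes and in the settings described below, neither is possible.

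Our first result concerns a linear transform $Lu$ of the unknown, such as $u$ itself or a derivative, which is a distribution on an open subset of $\R^d$. We say that $K$ has order at most $\beta$ if $\|Ku\|_Y$ controls the $H^{-\beta}$ norm of $Lu$ on that set. Suppose that $\beta\le 2+d/2$. Theorem \ref{thm:rigid} states that, if the solution has exactly one spike in a given region for all data in a connected open set, then \emph{the position of this spike does not depend on the data}. Consequently, each convex regularizer can recover only countably many positions (Corollary \ref{cor:count}). Convexity is the only assumption on $G$. For convolutions with $|\hat k(m)|\asymp(1+|m|)^{-\beta}$, the condition $\beta\le2+d/2$ means precisely that $k\notin H^2$. Above this threshold the total variation recovers a single spike at every position.

The second result shows that the obstruction does not need adversarial noise. Suppose that $\beta<2+d/2$ and that the noise is white, of any level $\sigma>0$. Let the amplitudes and positions $\theta$ of $n$ spikes have a smooth, compactly supported density, and let $\theta\mapsto Ku_\theta$ be $C^{1,\gamma}$. Theorem \ref{thm:white} gives, for the solution $\hat u$ whenever it exists,
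\[
\PP\big(\text{some spike is represented by at most $d$ Dirac masses}\big)
\le C\big(\E\|K\hat u-Ku_\theta\|_Y^2\big)^{\gamma/(1+\gamma)},
\]
where $C$ is independent of $G$, $\lambda$ and $\sigma$. In this regime no sequence of convex regularizers is both consistent and exactly sparse, however fast $\sigma/\lambda$ tends to zero.

The third result lies within the smooth setting of \cite{CDG}. Consider one spike of unit mass on $\T^d$, and a normalized $H^2$ kernel whose lowest Fourier coefficients are non-zero. Suppose that a convex regularizer returns one spike for every position and every noise of norm less than $\rho$. Theorem \ref{thm:bias} shows that its worst error on noiseless data is at least $(1-o(1))\rho/\alpha_*$ as $\rho\to0$, where $\alpha_*$ is an explicit function of the kernel. The total variation of non-negative measures attains this value.

The negative results on support recovery that we know concern particular regularizers. Examples are the separation required by the total variation \cite{FD} and the doubling of spikes by $\ell^1$ methods on thin grids \cite{DPthin}. Theorem \ref{thm:white} shows that a rough operator forces a similar splitting without any grid. Lower bounds for whole classes of convex penalties are known for the prediction or estimation error in finite-dimensional regression \cite{Bellec,CM,TYR}. Optimal convex regularizers are studied in \cite{TGV} through descent cones and restricted isometry constants. These works do not address the number of off-the-grid atoms in a solution.

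The closest geometric results are those of Zaj\'i\v cek \cite{Z} and Alberti \cite{A}, who showed that singular sets of convex functions are rectifiable to second order, and the theory of identifiable smooth manifolds \cite{DL}. They suggest that a set onto which a convex problem sends an open set of data must have curvature. Here neither the dimension of the subdifferentials nor the smoothness of that set is given, so we argue directly. Inequality \eqref{eq:reach} and the constant $\alpha_*$ are modelled on Federer's description of sets of positive reach \cite{F}. Lemma \ref{lem:pin} adapts the idea of the isolation lemma \cite{MVV} and of anti-concentration for Gaussian maxima \cite{CCK}.

\subsection{Outline of the paper}
Section \ref{sec:prel} fixes the setting and records two consequences of convexity. Section \ref{sec:rigid} treats deterministic noise, and Section \ref{sec:white} treats white noise. Section \ref{sec:bias} computes the optimal bias. In Section \ref{sec:ex} we apply the results to periodic versions of the three examples of \cite{CDG} and to linear splines. The Appendix constructs a family of test functions.

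\section{Notations and Preliminaries}\label{sec:prel}

As in \cite{CDG}, $X$ is the dual of a separable Banach space $X_*$, and $K:X\to Y$ is weak*-to-weak continuous, with pre-adjoint $K_*:Y\to X_*$. The real Hilbert space $Y$ is separable, with scalar product $(\cdot,\cdot)$ and norm $\|\cdot\|$. A \emph{regularizer} is any proper convex function $G:X\to(-\infty,+\infty]$. We do not require homogeneity or lower semi-continuity.

We fix an open set $\Omega\subset\R^d$ and a linear map $L:X\to\mathcal D'(\Omega)$.

\begin{definition}[Order of $K$]\label{def:order}
The operator $K$ has \emph{order at most $\beta$} if there is $C_0$ such that
\[
|\langle\eta,Lu\rangle|\le C_0\|\eta\|_{H^\beta(\R^d)}\|Ku\|\qquad\forall\eta\in C_c^\infty(\Omega),\ u\in X.
\]
\end{definition}

In this case the Riesz theorem gives, for each $\eta$, a unique $q_\eta\in\overline{KX}$ with
\begin{equation}\label{eq:q}
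\langle\eta,Lu\rangle=(q_\eta,Ku)\quad\forall u\in X,\qquad \|q_\eta\|\le C_0\|\eta\|_{H^\beta}.
\end{equation}
In particular $Ku$ determines $Lu$. The property remains true when $\beta$ is increased.

The next lemma is the classical firm non-expansiveness of proximal maps.

\begin{lemma}\label{lem:firm}
Let $u$ solve $\cP_\lambda(y)$ and let $J$ be the objective of this problem. Then
\begin{equation}\label{eq:growth}
J(v)\ge J(u)+\tfrac12\|Kv-Ku\|^2\qquad\forall v\in X.
\end{equation}
If $u'$ solves $\cP_\lambda(y')$, then
\begin{equation}\label{eq:firm}
\|Ku'-Ku\|^2\le(y'-y,Ku'-Ku).
\end{equation}
\end{lemma}

\begin{proof}
For $0<t<1$, convexity of $G$ gives
\[
J(u)\le J((1-t)u+tv)\le(1-t)J(u)+tJ(v)-\tfrac12t(1-t)\|Kv-Ku\|^2.
\]
Subtract $J(u)$, divide by $t$ and let $t\to0$ to get \eqref{eq:growth}. Adding \eqref{eq:growth} for the two problems gives \eqref{eq:firm}.
\end{proof}

For fixed $\lambda$ and $G$, the map $P(y):=Ku$ is therefore well defined and $1$-Lipschitz on the set of data for which a solution exists. The following observation says that $P$ is constant along directions that are normal to its range.

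\begin{lemma}\label{lem:fibre}
Suppose that $\cP_\lambda(y')$ has a solution for every $y'$ in an open convex set $U$. Let $y\in U$ and $q\in Y$ satisfy, for some $C$,
\[
|(q,P(y')-P(y))|\le C\|P(y')-P(y)\|^2\qquad\forall y'\in U.
\]
Then $P(y+tq)=P(y)$ whenever $y+tq\in U$.
\end{lemma}

\begin{proof}
The set of $t$ with $P(y+tq)=P(y)$ contains $0$ and is closed in the interval $\{t:y+tq\in U\}$. Let $t_0$ belong to it, and put $\Delta=P(y+tq)-P(y)$. By \eqref{eq:firm},
\[
\|\Delta\|^2\le(t-t_0)(q,\Delta)\le C|t-t_0|\,\|\Delta\|^2.
\]
Hence $\Delta=0$ for $t$ near $t_0$, and the set is also open.
\end{proof}

The constant $C$ does not appear in the conclusion. This will allow us to use test functions with arbitrarily large second derivatives.

\section{Rigidity of the Positions}\label{sec:rigid}

\begin{theorem}[Rigidity]\label{thm:rigid}
Let $K$ have order at most $2+d/2$, let $G$ be any regularizer and let $\lambda>0$. Let $I\subset\Omega$ be open, and let $U\subset Y$ be open and connected. Suppose that, for every $y\in U$, the problem $\cP_\lambda(y)$ has a solution $u_y$ with
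\[
Lu_y|_I=c(y)\,\delta_{x(y)},\qquad c(y)\ne0,\quad x(y)\in I.
\]
Then $x(\cdot)$ is constant on $U$.
\end{theorem}

\begin{proof}
It suffices to show that $x(\cdot)$ is constant near a given $y_0\in U$.

\emph{Step 1: a Lipschitz bound.} For $\eta\in C_c^\infty(I)$ we have
\begin{equation}\label{eq:moment}
c(y)\eta(x(y))=(q_\eta,P(y)),
\end{equation}
which is continuous in $y$. Choosing $\eta$ non-zero at $x(y_0)$ and with small support shows that $x(\cdot)$ is continuous at $y_0$. Take $\chi\in C_c^\infty(I)$ equal to $1$ near $x(y_0)$. On a small ball $U_0=B(y_0,2\rho)\subset U$ we have $\chi(x(y))=1$. By \eqref{eq:moment} with $\eta=\chi$ and $\eta=\chi x_i$, both $c(y)$ and $c(y)x(y)$ are bounded linear functions of $P(y)$ there. After decreasing $\rho$, the function $|c|$ is bounded above and away from zero on $U_0$. Therefore
\begin{equation}\label{eq:lip}
|x(y')-x(y)|\le C\|P(y')-P(y)\|\le C\|y'-y\|\qquad\forall y,y'\in U_0.
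\end{equation}

\emph{Step 2: a second-order bound.} Fix $y\in B(y_0,\rho)$ and $\eta\in C_c^\infty(I)$ with
\begin{equation}\label{eq:jet}
\eta(x(y))=0,\qquad\nabla\eta(x(y))=0.
\end{equation}
By \eqref{eq:moment}, Taylor's formula and \eqref{eq:lip}, every $y'\in U_0$ satisfies
\[
|(q_\eta,P(y')-P(y))|=|c(y')\eta(x(y'))|\le C_\eta\|P(y')-P(y)\|^2.
\]
Lemma \ref{lem:fibre} gives $P(y+tq_\eta)=P(y)$ whenever $|t|\,\|q_\eta\|\le\rho$. Applying \eqref{eq:firm} to the data $y+tq_\eta$ and $y'$, we find
\[
t\,(q_\eta,P(y')-P(y))\le(y'-y,P(y')-P(y))\le\|y'-y\|^2.
\]
Optimizing in $t$ and using \eqref{eq:q} yields
\begin{equation}\label{eq:reach}
\rho\,|c(y')\eta(x(y'))|\le C_0\|\eta\|_{H^{2+d/2}}\|y'-y\|^2\qquad\forall y'\in U_0.
\end{equation}

\emph{Step 3: the velocity vanishes.} Let $\|v\|<\rho$. The curve $t\mapsto x(y_0+tv)$ is Lipschitz on $[0,1]$. Suppose that it has derivative $e$ at some $t\in(0,1)$, and put $y=y_0+tv$. In \eqref{eq:reach} take $y'=y+\tau v$, divide by $\tau^2$ and let $\tau\to0$. This gives
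\[
\rho\,|c(y)|\,|\partial_e^2\eta(x(y))|\le2C_0\|v\|^2\|\eta\|_{H^{2+d/2}}
\]
for every $\eta\in C_c^\infty(I)$ satisfying \eqref{eq:jet}. By Lemma \ref{lem:test}, such an inequality forces $e=0$. Thus the curve has zero derivative almost everywhere, and $x(y_0+v)=x(y_0)$.
\end{proof}

To compare this with \cite{CDG}, we isolate a weak consequence of exact sparse representation recovery.

\begin{definition}[Recoverable position]\label{def:rec}
A point $x_0\in\Omega$ is \emph{recoverable} for $G$ if there are $y_0\in Y$, an open set $I$ with $x_0\in I\subset\Omega$, and $\alpha,\lambda_0>0$ such that:
\begin{itemize}
\item[$(i)$] for every $(\lambda,w)\in N_{\alpha,\lambda_0}$, the problem $\cP_\lambda(y_0+w)$ has a solution $u$ for which $Lu|_I$ is a non-zero multiple of a Dirac mass $\delta_{x(\lambda,w)}$;
\item[$(ii)$] $x(\lambda,0)\to x_0$ as $\lambda\to0$.
\end{itemize}
\end{definition}

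Nothing is asked of the amplitudes, or of the solution outside $I$. Whenever the conclusion of \cite{DP} or of \cite[Section 6.1]{CDG} holds for a measure, each point of its support is recoverable.

\begin{corollary}\label{cor:count}
If $K$ has order at most $2+d/2$, then every regularizer has at most countably many recoverable positions.
\end{corollary}

\begin{proof}
Let $x_0$ be recoverable. By Theorem \ref{thm:rigid}, $x(\lambda,w)$ takes a single value $x_\lambda$ for $\|w\|<\alpha\lambda$.

An element $u$ solves $\cP_\lambda(y)$ if and only if $K_*(y-Ku)/\lambda\in\partial G(u)$. Hence a solution $u$ of $\cP_\lambda(y_0)$ also solves $\cP_{\lambda'}(y_0+w')$ with
\[
w'=(\lambda'/\lambda-1)(y_0-Ku).
\]
For $\lambda'$ near $\lambda$ we have $\|w'\|<\alpha\lambda'$, so $x_{\lambda'}=x_\lambda$. Thus $x_\lambda$ is constant on $(0,\lambda_0)$, and it equals $x_0$ by $(ii)$.

It follows that there are a rational $\lambda$, a ball $I'$ with rational centre and radius, and a non-empty open set of data on which $Lu|_{I'}$ is a non-zero multiple of $\delta_{x_0}$. For fixed $(\lambda,I')$, different points $x_0$ give disjoint open sets. Since $Y$ is separable, there are at most countably many of them.
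\end{proof}

\section{Splitting under White Noise}\label{sec:white}

Theorem \ref{thm:rigid} uses all perturbations in a ball. It leaves open whether exact recovery can hold with high probability under random noise. We study this question in the following model.

\begin{assumption}[Signals and noise]\label{ass:white}
\
\begin{itemize}
\item[$(1)$] The sets $I_1,\dots,I_n\subset\Omega$ are open and disjoint. The signals $u_\theta\in X$ are indexed by $\theta=(c_j,c_jx_j)_{j=1}^n$ in an open set $\Theta\subset\R^{n(d+1)}$, where $c_j\ne0$, $x_j\in I_j$ and $Lu_\theta|_{I_j}=c_j\delta_{x_j}$.
\item[$(2)$] The map $\theta\mapsto y(\theta):=Ku_\theta\in Y$ is locally $C^{1,\gamma}$ for some $\gamma\in(0,1]$.
\item[$(3)$] For an orthonormal basis $(e_m)$ of $Y$ and independent standard Gaussian variables $g_m$, the series $Z=\sum_mg_mK_*e_m$ converges almost surely in $X_*$.
\item[$(4)$] The parameter $\theta$ is independent of $Z$ and has a density $\psi\in C_c^2(\Theta)$.
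\end{itemize}
\end{assumption}

White noise does not belong to $Y$. As usual, we expand the square in the objective and discard the terms that do not depend on $u$. At noise level $\sigma>0$, this leads to
\[
J_\theta(u)=\tfrac12\|Ku-y(\theta)\|^2-\sigma\langle Z,u\rangle+\lambda G(u).
\]

\begin{theorem}[Splitting]\label{thm:white}
Let $K$ have order at most $\beta$ for some $\beta<2+d/2$, and let Assumption \ref{ass:white} hold. There is a constant $C$ with the following property. Let $G$ be any regularizer and let $\lambda,\sigma>0$. Suppose that, almost surely, $J_\theta$ has a minimizer $\hat u_\theta$ for every $\theta\in\Theta$. Then
\[
\PP\big(\exists j:\ L\hat u_\theta|_{I_j}\text{ is a combination of at most $d$ Dirac masses}\big)
\le C\big(\E\|K\hat u_\theta-Ku_\theta\|^2\big)^{\frac{\gamma}{1+\gamma}}.
\]
\end{theorem}

\begin{remark}
Minimizers exist for all regularizers considered in \cite{CDG}. Indeed, these are weak* lower semi-continuous and dominate a multiple of $\|\cdot\|_X$, while $Z$ lies in the closure of the range of $K_*$.

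Measurability needs no assumption on $G$. The infimum of $J_\theta$ over a fixed subset of $X$ is upper semi-continuous in $(\theta,Z)$, hence Borel. By \eqref{eq:growth}, the derivative at $t=0$ of $\inf_u[J_\theta(u)+t(q,Ku)]$ equals $(q,K\hat u_\theta)$. Thus $K\hat u_\theta$ and $L\hat u_\theta$ are measurable.
\end{remark}

We first show that moving an isolated spike of the minimizer costs more than a quadratic amount. Increasing $\beta$ if necessary, we assume that $s:=\beta-d/2\in(0,2)$, and we fix $a\in(s,2)$. For an open ball $B\subset\Omega$, a sign $\varsigma\in\{-1,1\}$ and $\kappa>0$, let
\[
\cC(B,\varsigma,\kappa)=\big\{u\in X: G(u)<\infty,\ Lu|_B=\varsigma\,c(u)\,\delta_{x(u)}\text{ with }c(u)\ge\kappa,\ x(u)\in\tfrac12B\big\}.
\]
Here $\frac12B$ is the concentric ball of half the radius.

\begin{lemma}\label{lem:pin}
Fix $\theta$ and $\cC=\cC(B,\varsigma,\kappa)$. Almost surely there is $h_0>0$ with the following property. If $\hat u\in\cC$ minimizes $J_\theta$, if $u\in\cC$, and if $h\le h_0$ is a power of $\frac12$, then
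\[
|x(u)-x(\hat u)|_\infty\ge2h\quad\Longrightarrow\quad J_\theta(u)\ge J_\theta(\hat u)+h^a.
\]
\end{lemma}

\begin{proof}
In this proof the constants may depend on $\sigma$, $\kappa$ and $B$. Consider the half-open dyadic cubes $Q$ of side $h$ that contain $x(u)$ for some $u\in\cC$. There are $O(h^{-d})$ of them. Let $Q^*$ be the open concentric cube of side $3h$, which lies in $B$ for small $h$. Put
\[
A_Q=\inf\{J_\theta(u):u\in\cC,\ x(u)\in Q\},\qquad
A_Q'=\inf\{J_\theta(u):u\in\cC,\ x(u)\notin Q^*\}.
\]
We say that $Q$ \emph{wins} if $A_Q<A_Q'$. We say that $Q$ \emph{ties} if $A_Q$ is finite and $A_Q\le A_Q'<A_Q+h^a$. It is enough to show that, almost surely, no cube ties for small $h$. Indeed, the cube containing $x(\hat u)$ has $A_Q=J_\theta(\hat u)\le A_Q'$, and all points of $Q^*$ are at $|\cdot|_\infty$-distance less than $2h$ from $x(\hat u)$.

Two non-adjacent cubes $Q_1,Q_2$ cannot both win, since this would give
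\[
A_{Q_1}<A_{Q_1}'\le A_{Q_2}<A_{Q_2}'\le A_{Q_1}.
\]
Therefore
\begin{equation}\label{eq:wins}
\sum_Q\PP(Q\text{ wins})\le3^d.
\end{equation}

Fix $Q$. By rescaling a fixed cut-off, choose $\eta\in C_c^\infty(Q^*)$ with $\eta=1$ on $Q$ and $\|\eta\|_{H^\beta}\le Ch^{-s}$. We have $q_\eta\ne0$, because $Q$ contains some $x(u)$. Put $e=\varsigma q_\eta/\|q_\eta\|$ and $g=\sum_mg_m(e,e_m)$. Then $g$ is a standard Gaussian variable, independent of $Z'=Z-gK_*e$. For $u\in\cC$,
\[
J_\theta(u)=J'(u)-\frac{\sigma\,c(u)\,\eta(x(u))}{\|q_\eta\|}\,g,
\]
where $J'$ depends on the noise only through $Z'$.

Condition on $Z'$. Then $A_Q'$ does not depend on $g$, whereas
\[
A_Q(g+t)\le A_Q(g)-C^{-1}h^st\qquad\forall t\ge0.
\]
The values of $g$ for which $Q$ ties thus form a set of diameter at most $\delta:=Ch^{a-s}$. If this set is non-empty and $\tau$ is its infimum, then $Q$ wins for every $g>\tau$.

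The standard Gaussian density $p$ satisfies the Mills ratio bound $p(t)\le(1+t_+)\PP(g>t)$. Let $T=\log(1/h)$, and take $h$ so small that $\delta\le1$. If $\tau\le T$, then
\[
\PP(\tau\le g\le\tau+\delta)\le\delta(2+T)\,\PP(g>\tau).
\]
If $\tau>T$, the left-hand side is at most $\exp(-T^2/2)$. Integrating over $Z'$, we obtain
\[
\PP(Q\text{ ties})\le\delta(2+T)\,\PP(Q\text{ wins})+\exp(-T^2/2).
\]
By \eqref{eq:wins}, the probability that some cube of side $h$ ties is at most
\[
Ch^{a-s}\log(1/h)+Ch^{-d}\exp\big(-\tfrac12\log^2(1/h)\big).
\]
This is summable over dyadic $h$, and the Borel--Cantelli lemma concludes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:white}]
Consider the countably many classes $\cC(B,\varsigma,\kappa)$ with rational parameters. By Fubini's theorem, for almost every $Z$ the conclusion of Lemma \ref{lem:pin} holds for all these classes at almost every $\theta$. Fix such a $Z$, and write
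\[
\hat y(\theta)=K\hat u_\theta,\qquad R(\theta)=y(\theta)-\hat y(\theta).
\]
Lemma \ref{lem:firm} applies to the convex function $\lambda G-\sigma\langle Z,\cdot\rangle$. Hence $\hat y$ and $R$ are locally Lipschitz, and they are differentiable almost everywhere by Rademacher's theorem for Hilbert-valued maps. In terms of increments, \eqref{eq:firm} is equivalent to $\|\Delta R\|^2\le(\Delta R,\Delta y)$. Consequently
\begin{equation}\label{eq:S}
S:=\sum_i\|\partial_iR\|^2\le\sum_i(\partial_iR,\partial_iy)\quad\text{almost everywhere.}
\end{equation}

\emph{Step 1: $S$ is bounded below on the event of the theorem.} Fix $j$. Consider the set of $\theta$ for which $L\hat u_\theta|_{I_j}$ consists of at most $d$ Dirac masses. It is a countable union of sets $E$ of the following form. There are $N\le d$ classes $\cC(B_l,\varsigma_l,\kappa)$, with disjoint rational balls $B_l\subset I_j$, such that for $\theta\in E$ the minimizer belongs to all these classes and
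\[
L\hat u_\theta|_{I_j}=\sum_{l=1}^Nb_l(\theta)\,\delta_{z_l(\theta)},\qquad z_l(\theta)\in\tfrac12B_l.
\]
The case $N=0$ is allowed. Testing with cut-offs supported in $B_l$ shows that the weights $b_l$ are locally bounded on $E$.

Let $\theta\in E\cap\operatorname{supp}\psi$ be a density point of $E$ at which $\hat y$ is differentiable and Lemma \ref{lem:pin} applies. For $\theta'\in E$ near $\theta$, minimality of $\hat u_{\theta'}$ for $J_{\theta'}$ gives
\[
J_\theta(\hat u_{\theta'})-J_\theta(\hat u_\theta)\le\big(y(\theta')-y(\theta),\hat y(\theta')-\hat y(\theta)\big)\le C|\theta'-\theta|^2.
\]
Apply Lemma \ref{lem:pin} with the smallest dyadic $h$ such that $h^a>C|\theta'-\theta|^2$. Since $a<2$, we get
\begin{equation}\label{eq:frozen}
|z_l(\theta')-z_l(\theta)|=O(|\theta'-\theta|^{2/a})=o(|\theta'-\theta|),\qquad\theta'\in E.
\end{equation}

Fix once and for all $\chi_j\in C_c^\infty(I_j)$ such that $\chi_j(x_j)=1$ for all parameters in a neighbourhood of $\operatorname{supp}\psi$. Since $N\le d$, there is a unit vector $\nu\in\R^{d+1}$ such that the affine function $\ell(x)=\nu\cdot(1,x)$ vanishes at all the points $z_l(\theta)$. Let $q=q_{\chi_j\ell}$. Its norm is at most a constant $C_1$ that does not depend on $j$, $\nu$, $G$, $\lambda$, $\sigma$ or $Z$. By \eqref{eq:frozen},
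\[
(q,\hat y(\theta'))=\sum_lb_l(\theta')\,(\chi_j\ell)(z_l(\theta'))=o(|\theta'-\theta|),\qquad\theta'\in E.
\]
As $\theta$ is a density point, the gradient of $(q,\hat y)$ vanishes at $\theta$. On the other hand, $(q,y(\theta'))=\nu\cdot(c_j',c_j'x_j')$ has a gradient of length one. So the gradient of $(q,R)$ has length one, and $S(\theta)\ge C_1^{-2}$.

\emph{Step 2: $S$ is small on average.} We integrate by parts against the prior, as in the proof of the van Trees inequality. For $0<t\le t_0$, with $t_0\le1$ fixed and small, let $\tau_i$ be the mollification of $\partial_iy$ at scale $t$. On $\operatorname{supp}\psi$,
\[
\|\tau_i\|\le C,\qquad\|\tau_i-\partial_iy\|\le Ct^\gamma,\qquad\|\partial_i\tau_i\|\le Ct^{\gamma-1}.
\]
By \eqref{eq:S} and Young's inequality, $S\le Ct^{2\gamma}+2\sum_i(\partial_iR,\tau_i)$. A non-negative function $\psi\in C_c^2$ satisfies $|\nabla\psi|\le C\sqrt\psi$. Therefore
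\begin{align*}
\int\psi S\,d\theta&\le Ct^{2\gamma}-2\sum_i\int(R,\partial_i(\psi\tau_i))\,d\theta\\
&\le Ct^{2\gamma}+Ct^{\gamma-1}\Big(\int\psi\|R\|^2\,d\theta\Big)^{1/2}.
\end{align*}
These constants depend only on $y(\cdot)$ and $\psi$.

Take the expectation in $Z$, and put $\varepsilon^2=\E\|R\|^2$. By Step 1, the probability in the statement is at most $C(t^{2\gamma}+\varepsilon t^{\gamma-1})$. If $0<\varepsilon\le t_0^{1+\gamma}$, choose $t=\varepsilon^{1/(1+\gamma)}$. If $\varepsilon=0$, let $t\to0$. For larger $\varepsilon$ the claim holds after increasing $C$.
\end{proof}

\section{The Optimal Bias for Smooth Kernels}\label{sec:bias}

Let $\T=\R/2\pi\mathbb Z$, $X=M(\T^d)$, $Y=L^2(\T^d)$ with normalized Lebesgue measure, and $Ku=k*u$. In this section we make the following assumption.

\begin{assumption}[Assumptions on $k$]\label{ass:k}
The kernel $k\in H^2(\T^d)$ is real and $\|k\|=1$. Its Fourier coefficients at $0$ and at the $d$ coordinate vectors are non-zero.
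\end{assumption}

The map $\varphi(x)=K\delta_x$ is then $C^2$ from $\T^d$ to $Y$. Define
\[
T_x=\operatorname{span}\{\varphi(x),\partial_1\varphi(x),\dots,\partial_d\varphi(x)\},\quad
r(h)=(\varphi(h),\varphi(0)),\quad\omega(h)=\dist(\varphi(h),T_0),
\]
and
\begin{equation}\label{eq:alpha}
\alpha_*=\inf_{h\ne0}\frac{1-r(h)}{\omega(h)}.
\end{equation}
Write $|h|$ for the distance to $0$ on the torus. Since $r(h)=\sum_m|\hat k(m)|^2\cos(m\cdot h)$, the function $r$ is even, $\min r>-1$ and $1-r(h)\ge C^{-1}|h|^2$. Projecting onto $T_0$ gives
\[
\omega(h)^2=1-r(h)^2-\nabla r(h)\cdot\big(-\nabla^2r(0)\big)^{-1}\nabla r(h),
\]
so $\omega$ is even. It is also Lipschitz, and $\omega(h)\le C|h|^2$ by Taylor's formula. Hence $\alpha_*>0$. The translates of $k$ span a space of dimension at least $2d+1$, so $\omega\not\equiv0$ and $\alpha_*<\infty$.

Let $G_+(u)=\|u\|_{M(\T^d)}$ for $u\ge0$, and $G_+(u)=+\infty$ otherwise. The upper bound is a dual certificate computation of the kind used in \cite{DP}.

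\begin{proposition}\label{prop:tv}
Let $G=G_+$, $\|w\|<\alpha_*\lambda$ and $\lambda+\|w\|<1$. Then $\cP_\lambda(\varphi(x)+w)$ has a unique solution, which is a positive multiple of a Dirac mass. For $w=0$ it is $(1-\lambda)\delta_x$.

The same holds for $G=\|\cdot\|_{M(\T^d)}$ if, in addition, $r\ge0$ or $\|w\|<(1+\min r)\lambda$.
\end{proposition}

\begin{proof}
Put $y=\varphi(x)+w$. Let $\hat x$ maximize $(y,\varphi(\cdot))$, with maximum $\mu$. Since $\varphi\perp\partial_i\varphi$, the vector $z=y-\mu\varphi(\hat x)$ is orthogonal to $T_{\hat x}$. Moreover $\mu\ge(y,\varphi(x))\ge1-\|w\|>\lambda$, and so
\[
\|z\|^2=\|y\|^2-\mu^2\le\|y\|^2-(y,\varphi(x))^2\le\|w\|^2.
\]
For $u=(\mu-\lambda)\delta_{\hat x}$, the function $\eta=K_*(y-Ku)/\lambda$ satisfies $\eta(\hat x)=1$ and
\[
|\eta(\hat x+h)-r(h)|\le\frac{\|w\|}{\lambda}\,\omega(h)<1-r(h)\qquad\forall h\ne0.
\]
Thus $\eta<1$ away from $\hat x$. Since $\omega\le1$, either additional condition gives $\eta>-1$. Hence $\eta\in\partial G(u)$, and $u$ is a solution. Every other solution has the same image under $K$, and so the same $\eta$. It is therefore supported at $\hat x$ and equals $u$.
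\end{proof}

We now compare all regularizers, absorbing $\lambda$ into $G$.

\begin{definition}[Exactness and bias]
A regularizer $G$ is \emph{$\rho$-exact} if, for every $x\in\T^d$ and $\|w\|<\rho$, the problem $\cP_1(\varphi(x)+w)$ has a solution that is a multiple of a Dirac mass. Its \emph{bias} is
\[
b(G)=\sup_{x\in\T^d}\|P(\varphi(x))-\varphi(x)\|.
\]
\end{definition}

\begin{theorem}[Optimal bias]\label{thm:bias}
Under Assumption \ref{ass:k},
\[
\lim_{\rho\to0}\frac1\rho\,\inf\{b(G):G\text{ is a $\rho$-exact regularizer}\}=\frac1{\alpha_*}.
\]
For small $\rho$, the regularizer $(\rho/\alpha_*)G_+$ is $\rho$-exact and has bias $\rho/\alpha_*$.
\end{theorem}

\begin{proof}
The last statement follows from Proposition \ref{prop:tv}. For the lower bound, let $G$ be $\rho$-exact with $b:=b(G)\le\rho/\alpha_*$. All constants below depend only on $k$.

Reading off the Fourier coefficients in Assumption \ref{ass:k}, we see that for $|c|\ge\frac12$,
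\begin{equation}\label{eq:prony}
|c-c'|+|x-x'|\le C\|c\varphi(x)-c'\varphi(x')\|.
\end{equation}
For $y\in B(\varphi(x),\rho)$ we have $\|P(y)-\varphi(x)\|\le\rho+b$. Thus the solution has amplitude $1+O(\rho)$ and position $x+O(\rho)$. Write
\[
P_x=P(\varphi(x))=c_x\varphi(\xi_x),\qquad R_x=\varphi(x)-P_x.
\]

If $z\perp T_{\xi_x}$, then $|(z,\varphi(x'))|\le C\|z\|\,|x'-\xi_x|^2$ for every $x'$. By \eqref{eq:prony}, Lemma \ref{lem:fibre} applies on $B(\varphi(x),\rho)$. It gives
\[
P(\varphi(x)+z)=P_x\qquad\text{whenever }z\perp T_{\xi_x},\ \|z\|<\rho.
\]

Fix $h\ne0$. Take $z$ as above for the point $x$, and $z'$ for the point $x+h$. Inequality \eqref{eq:firm} for the data $\varphi(x)+z$ and $\varphi(x+h)+z'$ yields
\[
(z-z',P_{x+h}-P_x)\le(R_{x+h}-R_x,P_{x+h}-P_x)\le(R_{x+h}-R_x,\varphi(x+h)-\varphi(x)).
\]
The supremum of the left-hand side over $z$ and $z'$ is
\[
\rho\,(c_x+c_{x+h})\,\omega(\xi_{x+h}-\xi_x)=2\rho\,\omega(h)+O(\rho^2).
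\]
Averaging over $x\in\T^d$ and changing variables, we obtain
\begin{equation}\label{eq:avg}
2\rho\,\omega(h)\le\int_{\T^d}\big(R_x,\,2\varphi(x)-\varphi(x+h)-\varphi(x-h)\big)\,dx+C\rho^2.
\end{equation}

Taylor's formula gives
\[
R_x=(1-c_x)\varphi(x)-(\xi_x-x)\cdot\nabla\varphi(x)+O(\rho^2).
\]
Since $r$ is even, each $\partial_i\varphi(x)$ is orthogonal to $2\varphi(x)-\varphi(x+h)-\varphi(x-h)$. The integrand in \eqref{eq:avg} therefore equals $2(1-c_x)(1-r(h))+O(\rho^2)$. Also $1-c_x=(R_x,\varphi(x))+O(\rho^2)\le b+C\rho^2$. We conclude that
\[
\rho\,\omega(h)\le(1-r(h))\,b+C\rho^2.
\]
Take the infimum over $G$, divide by $\rho(1-r(h))$ and let $\rho\to0$. The supremum over $h$ gives the claim.
\end{proof}

\begin{remark}
Suppose that the total variation recovers $\delta_0$ exactly on $N_{\alpha,\lambda_0}$. By translation invariance, $\lambda\|\cdot\|_{M(\T^d)}$ is $\alpha\lambda$-exact for small $\lambda$, and its bias is $\lambda$. Hence $\alpha\le\alpha_*$. When $r\ge0$, Proposition \ref{prop:tv} shows that $\alpha_*$ is exactly the supremum of the admissible constants for one spike. In dimension one, letting $h\to0$ in \eqref{eq:alpha} gives
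\[
\frac1{\alpha_*}\ge\Big(\frac{\|k''\|^2}{\|k'\|^4}-1\Big)^{1/2}.
\]
So the dependence of $\alpha$ on a second derivative of the measurements, which arises in the proof in \cite{CDG}, reflects a cost that every convex regularizer has to pay.
\end{remark}

\section{Examples}\label{sec:ex}

In the examples, $\Omega$ is any small open cube of the torus, identified with a cube of $\R^d$. For functions supported in $\Omega$, the Sobolev norms on $\T^d$ and on $\R^d$ are equivalent.

\subsection{Radon measures}

Let $X=M(\T^d)$, $Y=L^2(\T^d)$, $Ku=k*u$ and $Lu=u|_\Omega$. Assume that $k$ is real, $\|k\|=1$ and
\begin{equation}\label{eq:power}
C^{-1}(1+|m|)^{-\beta}\le|\hat k(m)|\le C(1+|m|)^{-\beta},\qquad\beta>d/2.
\end{equation}
By Parseval's identity, $K$ has order at most $\beta$, and $k\in H^2$ if and only if $\beta>2+d/2$.

\begin{theorem}\label{thm:dich}
Assume \eqref{eq:power}. If $k\in H^2$, every position is recoverable for the total variation norm. If $k\notin H^2$, every regularizer has at most countably many recoverable positions, and a translation-invariant regularizer has none.
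\end{theorem}

\begin{proof}
The first statement follows from Proposition \ref{prop:tv}. The second follows from Corollary \ref{cor:count}, after covering the torus by finitely many cubes. If $G$ is translation invariant, so is its set of recoverable positions. A countable translation-invariant set is empty.
\end{proof}

Without invariance, some positions can be recoverable. An example is least squares over the measures supported on a fixed finite set.

\begin{remark}
In \cite[Section 6.1]{CDG} the kernel is $C^2$. This cannot be relaxed to $C^{1,t}$ for all $t<1$. Let $k$ be the normalization of $1+\sum_{m\ge1}\epsilon_mm^{-5/2}\cos(mx)$, where $\epsilon_m=\pm1$ are the Rudin--Shapiro signs. They satisfy $|\sum_{m\le N}\epsilon_me^{imx}|\le C\sqrt N$ for all $N$ and $x$ \cite{Ru}. Summation by parts bounds the $j$-th dyadic block of $k$ by $C4^{-j}$, so $k\in C^{1,t}$ for every $t<1$.

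For $u_0=\delta_x$, the minimal-norm dual certificate is $r(\cdot-x)$, with $r$ as in Section \ref{sec:bias}. It is $C^3$, has modulus one only at $x$, and satisfies $r''(0)<0$. Thus all the usual conditions on the certificate hold. Nevertheless $k\notin H^2$, and the total variation recovers no position.
\end{remark}

We turn to white noise, with $u_\theta=\sum_jc_j\delta_{x_j}$. The Gaussian Fourier series $Z$ converges almost surely in $W^{t,p}(\T^d)$ for all $t<\beta-d/2$ and $p<\infty$. By Sobolev embedding, Assumption \ref{ass:white}$(3)$ holds, and $Z\in C^2$ if $\beta>2+d/2$. If $\gamma:=\beta-1-d/2\in(0,1)$, then
\[
\|\nabla\varphi(x+h)-\nabla\varphi(x)\|^2\le C\sum_{m\ne0}|m|^{2-2\beta}\min(1,|m|^2|h|^2)\le C|h|^{2\gamma}.
\]
Hence Theorem \ref{thm:white} applies for $1+d/2<\beta<2+d/2$. For the periodized kernel $e^{-|x|}$ on $\T$ we have $\beta=2$, and the exponent in that theorem is $1/3$.

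The next proposition shows that consistent regularizers exist, and that Theorem \ref{thm:white} fails for every $\beta>2+d/2$.

\begin{proposition}
Assume \eqref{eq:power}. Let $G=G_+$, and let $u_\theta=c\delta_x$ with $c>0$ and a prior as in Assumption \ref{ass:white}. Then $\E\|K\hat u_\theta-Ku_\theta\|^2\to0$ as $\lambda,\sigma\to0$. If $\beta>2+d/2$ and $\lambda$ is small and fixed, the probability that $\hat u_\theta$ is a multiple of one Dirac mass tends to $1$ as $\sigma\to0$.
\end{proposition}

\begin{proof}
Let $R=Ku_\theta-K\hat u_\theta$. Since $\hat k(0)\ne0$, the mass of $\hat u_\theta$ is at most $c+C\|R\|$. The inequality $J_\theta(\hat u_\theta)\le J_\theta(u_\theta)$ gives
\[
\tfrac12\|R\|^2\le\lambda c+\sigma\|Z\|_\infty(2c+C\|R\|).
\]
As $\E\|Z\|_\infty^2<\infty$, the first claim follows.

For the second, let $\lambda$ be smaller than all amplitudes in the support of the prior. Let $\hat x$ maximize $f=c\,r(\cdot-x)+\sigma Z$. The function $f-f(\hat x)r(\cdot-\hat x)$ vanishes at $\hat x$ together with its gradient. It tends to $0$ in $C^2$ almost surely as $\sigma\to0$. Since $1-r(h)\ge C^{-1}|h|^2$, for small $\sigma$ we have $f(\hat x)>\lambda$ and
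\[
f-(f(\hat x)-\lambda)\,r(\cdot-\hat x)\le\lambda,
\]
with equality only at $\hat x$. As in Proposition \ref{prop:tv}, the unique minimizer is $(f(\hat x)-\lambda)\delta_{\hat x}$.
\end{proof}

\subsection{One-dimensional BV functions}

Let $X=L^\infty(\T)$, $Y=L^2(\T)$ and $Lu=u'|_\Omega$. Let $K$ be a convolution whose multiplier has modulus comparable to $(1+|m|)^{-t}$, with $t\ge0$. Then $K$ has order at most $t+1$. For $t\le3/2$, Corollary \ref{cor:count} shows that any regularizer recovers at most countably many jump positions. This covers denoising ($t=0$) and one-sided exponential blur ($t=1$). Zero boundary conditions can be included in $G$. In particular, a single indicator function of an interval can be recovered exactly, in the sense of \cite[Section 6.2]{CDG}, for at most countably many intervals.

\subsection{Pairs of measures}

Let $X=M(\T)\times M(\T)$ and $K(\mu,\nu)=(k_1*\mu,k_2*\nu)$, as in \cite[Section 6.3]{CDG}. Suppose that $k_1$ satisfies \eqref{eq:power} with $\beta\le5/2$, and take $L(\mu,\nu)=\mu|_\Omega$. Then at most countably many positions of the first component are recoverable. No convex coupling of the components, by a Wasserstein distance or otherwise, changes this, even if $k_2$ is smooth.

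\subsection{Linear splines}

Let $K$ be the embedding of $X=H^1(\T)$ into $Y=L^2(\T)$, and let $Lu=u''|_\Omega$. The order is at most $2$, so at most countably many knots are recoverable. White noise belongs to $X_*=H^{-1}(\T)$. Let $u_\theta$ be $\sum_jc_j(x-x_j)_+$ multiplied by a smooth cut-off equal to $1$ on $\Omega$. This family is $C^{1,1/2}$ with values in $L^2$. By Theorem \ref{thm:white}, a convex penalty returns exactly one knot in some $I_j$ with probability at most $C(\E\|\hat u_\theta-u_\theta\|^2)^{1/3}$. This applies in particular to the penalty $\|u''\|_{M(\T)}$ of $\ell^1$ trend filtering.

\section{Conclusions and future perspectives}

For spikes and power-law kernels, the second derivative of the measurements used in \cite{CDG} is necessary for exact recovery at uncountably many positions, whichever convex regularizer is chosen. When it is available, the total variation of non-negative measures already gives the best asymptotic ratio of bias to noise tolerance for one spike. Our bounds concern a quadratic fidelity and a regularizer fixed before the data are seen. They do not apply to non-convex methods or to data-dependent reweighting. Smoothing the data beforehand also escapes the threshold, because it raises the order of $K$.

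Several cases remain open. Theorem \ref{thm:white} covers neither the endpoint $\beta=2+d/2$ nor families that fail to be $C^{1,\gamma}$, although Theorem \ref{thm:rigid} covers both. We do not know whether its exponent is optimal. The optimal bias for several interacting spikes is not determined here. Finally, it would be interesting to find the corresponding thresholds for infinite-dimensional families of extreme points, such as the planar sets of \cite{DDP}.

\appendix
\section{Complements to Section \ref{sec:rigid}}

We need the classical failure of the embedding of $H^{2+d/2}$ into $C^2$, in a form with vanishing first-order jet.

\begin{lemma}\label{lem:test}
Let $I\subset\R^d$ be open, $x\in I$ and $e\in\R^d\setminus\{0\}$. There is a sequence $\eta_N\in C_c^\infty(I)$, bounded in $H^{2+d/2}(\R^d)$, such that
\[
\eta_N(x)=0,\qquad\nabla\eta_N(x)=0,\qquad|\partial_e^2\eta_N(x)|\to\infty.
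\]
\end{lemma}

\begin{proof}
We may take $x=0$. Since
\[
\int_{\R^d}(e\cdot\xi)^4(1+|\xi|^2)^{-2-d/2}\,d\xi=\infty,
\]
the distribution $\partial_e^2\delta_0$ does not belong to $H^{-2-d/2}$. So there are $\zeta_N\in C_c^\infty(\R^d)$, bounded in $H^{2+d/2}$, with $|\partial_e^2\zeta_N(0)|\to\infty$. Replacing $\zeta_N$ by its even part preserves both properties and gives $\nabla\zeta_N(0)=0$. The values $\zeta_N(0)$ are bounded, by Sobolev embedding. Take $\chi\in C_c^\infty(I)$ equal to $1$ near $0$, and set $\eta_N=\chi\,(\zeta_N-\zeta_N(0))$.
\end{proof}

\end{document}
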